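# On Non-Optimal Fixed Points of Rectified Flows between Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rectified flows whose velocity is constrained to be a gradient can have non-optimal fixed points if the data has disconnected support. We ask which transport maps are fixed points, or limits of fixed points, when the marginals are prescribed and smooth. For piecewise smooth fixed points, the answer is given by Minkowski's determinant inequality. A straight transport map can only be such a limit if its Jacobian satisfies this inequality, and it is a uniform limit if the inequality is strict. Consequently, a Gaussian source and a smooth positive target density admit such non-optimal fixed points exactly when the target is not a shifted and rescaled copy of the source. Between $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(0,\Sigma)$ on $\mathbb R^d$, the supremum of their optimality gaps is $2d$ times the difference between the arithmetic and geometric means of the eigenvalues of $\Sigma^{1/2}$. Our construction also cuts a disc, up to a null set, into countably many pieces which move with constant velocities, never collide, and arrive as a square.

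## 1 Introduction

Rectified flows [15], also known as flow matching [11] or stochastic interpolants [1], start from a coupling $(X_0,X_1)$ of two probability measures. They average the velocities of the lines $X_t=(1-t)X_0+tX_1$ and obtain a new coupling by integrating the resulting field. Liu [14] proposed to allow only gradient fields. This defines an operator $\mathcal R_p$ which leaves the optimal coupling for the quadratic cost fixed.

Hertrich, Chambolle and Delon [8] showed that $\mathcal R_p$ has further fixed points. In their main examples, a measure is cut into two pieces which are translated in different directions. In each of their counterexamples, a marginal is atomic or has disconnected support, or the flow ODE is ill-posed.

One might conclude that smooth and connected data is safe. However, the gradient constraint only sees the law of $X_t$ at intermediate times, and a flow might break a measure into pieces and put them together again. We therefore ask:

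*Given two smooth marginals, which transport maps are fixed points of $\mathcal R_p$, or limits of fixed points, and how far from optimal can they be?*

**Outline and Contributions.** In Section 2, we introduce piecewise smooth fixed points. They are rectifiable, have zero loss, and generalize the two-piece examples from [8]. In Section 3, we show that their limits are governed by the inequality
$$\det\big((1-t)\mathrm{Id}+tDT\big)^{1/d}\ge 1-t+t\det(DT)^{1/d},\qquad t\in[0,1].\tag{1}$$
For a straight map $T$, it is necessary, and its strict version is sufficient. Inequality (1) underlies McCann's displacement convexity [16]. Thus, up to the borderline case, this is all that remains of the gradient constraint in the limit. Section 4 contains the following consequences.

- For smooth positive densities on $\mathbb R^d$, the optimal map is a limit of non-optimal fixed points, unless it has the form $x\mapsto cx+b$.
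- For a standard Gaussian source, Talagrand's transport inequality holds for every piecewise smooth fixed point. For Gaussian targets, we determine the worst optimality gap and all linear limits exactly.
- The uniform measures on any two bounded open sets of equal volume are connected by a fixed point which only translates pieces.

We draw conclusions in Section 5.

**Related Work.** Fixed points of $\mathcal R_p$ are optimal if the potential is globally $C^{2,1}$ and $X_t$ has full support, see [14] and [8, Thm 11]. Chambolle and Hertrich [5, Thm 16] replace the smoothness by $N$-cyclical monotonicity of the coupling. They assume bounded marginal densities and that, for some $t\in(0,1)$, the density of $X_t$ has a locally integrable reciprocal. Our examples are consistent with both results, since the support of $X_t$ has holes. We are not aware of an earlier description of the limits of non-optimal fixed points, or of a sharp bound on their cost.

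The closest construction is due to Liu, Pego and Slepčev [13]. Using a Vitali covering, they connect two shapes of equal volume *approximately* by a spray of deforming ellipsoidal droplets. We connect them exactly, and with rigid pieces. Liu and Pego [12] study convex bodies which break into rigidly translating pieces that move apart. Collision-free maps without a gradient constraint appear in [19]. Our lamination and exhaustion arguments follow the convex integration scheme with determinant constraint of Müller and Šverák [18]. The main additional task is to separate the pieces at intermediate times, although they fit together at $t=0$ and $t=1$.

## 2 Rectified Flows with Gradient Fields

### 2.1 Backgrounds

Throughout, $d\ge2$ and $\mu_0,\mu_1$ are probability measures on $\mathbb R^d$ with finite second moments. We assume that $\mu_i$ has a density $\rho_i$ which is smooth and positive on an open set $\Omega_i$ and zero elsewhere. We speak of the *uniform case* if $\rho_0$ and $\rho_1$ take the same constant value on these sets.

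For a coupling $(X_0,X_1)$, let $\mu_t$ be the law of $X_t$ and consider the loss
$$\mathcal L(w_t|X_0,X_1)=\int_0^1\mathbb E\big[\|w_t(X_t)-X_1+X_0\|^2\big]\,dt .$$
As in [5, 8], the gradient constraint is expressed by the closed subspace
$$\mathrm{Tan}_{\mu}=\overline{\{\nabla\varphi:\varphi\in C_c^\infty(\mathbb R^d)\}}\subseteq L^2(\mu;\mathbb R^d).$$
Let $v^p_t$ minimize $\mathcal L$ subject to $v_t^p\in \mathrm{Tan}_{\mu_t}$. If $\dot Z_t=v^p_t(Z_t)$ with $Z_0=X_0$ almost surely has a unique solution, then $\mathcal R_p(X_0,X_1)=(Z_0,Z_1)$. This step lowers the cost $\mathbb E[\|X_1-X_0\|^2]$ by at least $\mathcal L(v^p_t|X_0,X_1)$, see [14, Thm 5.3]. The *optimality gap* of a coupling is its cost minus $W_2^2(\mu_0,\mu_1)$.

### 2.2 Piecewise Smooth Fixed Points

For a map or a matrix $T$, we write $T_t=(1-t)\mathrm{Id}+tT$.

**Definition 1.** A *straight map* is a smooth map $T\colon U\to\Omega_1$ on an open set $U\subseteq\Omega_0$ with $\mu_0(U)=1$, such that $T_\#\mu_0=\mu_1$ and such that $T_t$ is injective with $\det DT_t>0$ for all $t\in[0,1]$. Its velocity is $v_t=(T-\mathrm{Id})\circ T_t^{-1}$. We call $T$ a *piecewise smooth fixed point*, and write $T\in\mathcal F$, if $v_t\in\mathrm{Tan}_{\mu_t}$ for almost every $t$.

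The set $U$ may have countably many components, which are the pieces. We identify $T$ with the coupling $(X_0,T(X_0))$.

For every straight map, $v_t$ has zero loss. Moreover, $v$ is smooth on the relatively open subset $\{(t,T_t(x)):x\in U\}$ of $[0,1]\times\mathbb R^d$. Hence $t\mapsto T_t(x)$ is the only solution of the flow ODE starting at $x\in U$, and the coupling is rectifiable. Therefore each $T\in\mathcal F$ is a fixed point of $\mathcal R_p$. Conversely, if a straight map is fixed by $\mathcal R_p$, then its constrained loss vanishes, so it belongs to $\mathcal F$.

The example from [8, Rem 12] lies in $\mathcal F$, and so does the one from [8, Prop 10] for smooth marginals. The optimal map lies in $\mathcal F$ whenever it is a smooth diffeomorphism between open sets of full measure, see [2, Sec 8.5].

## 3 Limits of Fixed Points

### 3.1 Minkowski's Inequality

For $A\in\mathbb R^{d\times d}$ with $\det A>0$, let $\delta(A)=(\det A)^{1/d}$ and define the polynomial $q_A$ by
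$$\det A_t-\big(1-t+t\delta(A)\big)^d=t(1-t)\,q_A(t).$$
Then (1) and its strict version correspond to the sets
$$\mathcal M=\{A:\det A>0,\ q_A\ge0\text{ on }[0,1]\},\qquad \mathcal M_+=\{A:\det A>0,\ q_A>0\text{ on }[0,1]\}.$$
The set $\mathcal M_+$ is open. With the elementary symmetric functions $s_k$ of the eigenvalues, we have
$$q_A(t)=\sum_{k=1}^{d-1}\Big(s_k-\tbinom dk\delta(A)^k\Big)t^{k-1}(1-t)^{d-k-1}.$$
By the AM–GM inequality, *a matrix with positive eigenvalues lies in $\mathcal M$, and it lies in $\mathcal M_+$ unless all eigenvalues coincide.* For $d=2$, there are no other matrices in $\mathcal M$. For $d=3$, the set $\mathcal M_+$ also contains, for example, the matrices with eigenvalues $\frac14$ and $2e^{\pm i\pi/4}$.

Our first observation is that McCann's density bound [16] extends from the optimal coupling to the closure of $\mathcal F$. Define
$$m_t(x,y)=\big((1-t)\rho_0(x)^{-1/d}+t\rho_1(y)^{-1/d}\big)^d$$
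on $\Omega_0\times\Omega_1$, and $m_t=0$ elsewhere.

**Proposition 2.** Every $T\in\mathcal F$ has a symmetric positive definite Jacobian. Every weak limit $(X_0,X_1)$ of couplings from $\mathcal F$ fulfills
$$\mathbb E\big[f(X_t)\,m_t(X_0,X_1)\big]\le\int f(z)\,dz\qquad\text{for all }t\in[0,1]\text{ and all continuous }f\ge0.\tag{2}$$
For a straight map $T$, condition (2) is equivalent to $DT\in\mathcal M$ everywhere.

Our main result is a converse. In particular, the symmetry of the Jacobian is lost in the limit. Both proofs are given in Appendix A.

**Theorem 3 (Limits of Fixed Points).** Let $T$ be a straight map.

(i) If $T$ is a weak limit of couplings from $\mathcal F$, then $DT\in\mathcal M$ everywhere.

(ii) If $DT\in\mathcal M_+$ almost everywhere, then for every $\epsilon>0$ there is $T^*\in\mathcal F$ with $\|T^*-T\|_{L^\infty(\mu_0)}\le\epsilon$.

(iii) In the uniform case, the map $T^*$ in (ii) can be chosen to be a translation on each piece.

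Note that $T^*$ transports $\mu_0$ to $\mu_1$ exactly.

**Remark 4 (Affine Invariance).** Unconstrained rectification commutes with affine changes of coordinates, while $\mathcal R_p$ does not [8, Thm 2, Rem 7]. The conditions in Theorem 3 depend only on eigenvalues, so they regain this invariance. For example, part (ii) applies to smooth Knothe–Rosenblatt maps and to smooth optimal maps for any cost $\|L(x-y)\|^2$ with invertible $L$, provided that the Jacobian has at least two different eigenvalues almost everywhere.

### 3.2 Shards

For $T\in\mathcal F$, it does not suffice that $T$ is a gradient on each piece. If two pieces slide along a common face, then $v_t$ has a curl concentrated on this face. We therefore need pieces whose contact with the rest has codimension two. Call a compact set *thin* if its $\tau$-neighborhood has volume $O(\tau^2)$ as $\tau\to0$. Finite sets are thin, and hypersurfaces are not.

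**Definition 5.** Let $T$ be a straight map on $U$. A component $S$ of $U$ is a *shard* if the following holds for every $t\in(0,1)$.

(a) The set $T_t(S)$ is bounded. On this set, $\mu_t$ has a bounded density and $v_t=\nabla\varphi$ for some $\varphi\in C_c^\infty(\mathbb R^d)$.

(b) The contact set $\overline{T_t(S)}\cap\overline{T_t(U\setminus S)}$ is thin.

On a shard, the potential can be chosen independently of the rest. The proof is given in Appendix A.

**Lemma 6.** If $S$ is a shard, $t\in(0,1)$ and $\psi\in C_c^\infty(\mathbb R^d)$, then $1_{T_t(S)}\nabla\psi\in\mathrm{Tan}_{\mu_t}$.

The next proposition breaks a map into shards wherever (1) is strict.

**Proposition 7.** Let $T$ be a straight map whose domain is the disjoint union of open sets $V$ and $W$, where $DT\in\mathcal M_+$ on $V$. For every $\epsilon>0$, there is a straight map $T^*$ with $\|T^*-T\|\le\epsilon$ and $T^*=T$ on $W$, whose domain consists of $W$ and countably many shards with closures in $V$. The shards can be chosen as balls. In the uniform case, they can instead be chosen such that $T^*$ is a translation on each of them. If $W=\emptyset$ or $T\in\mathcal F$, then $T^*\in\mathcal F$.

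The proof in Appendix B alternates between two operations. The first uses fine shears to make the Jacobian symmetric on a fixed fraction of the remaining mass. The second takes a ball in this region and moves the surrounding mass slightly along its boundary before applying $T$. This preserves both marginals, but opens a crack around the ball for all $0<t<1$. Both operations keep the Jacobian in $\mathcal M_+$, so they can be repeated on the mass which is left.

## 4 Consequences

The proofs for this section are given in Appendix C.

### 4.1 Smooth Marginals

Shifts and positive rescalings of the target are symmetries of $\mathcal R_p$, see [8, Rem 7]. For log-concave sources, they produce precisely the smooth targets for which $\mathcal F$ contains no non-optimal map.

**Theorem 8.** Assume that $\Omega_0=\Omega_1=\mathbb R^d$, or that $\mu_0$ and $\mu_1$ are uniform on bounded convex sets.

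(i) If $\mu_1$ is not the image of $\mu_0$ under a map $x\mapsto cx+b$ with $c>0$, then the optimal map is a limit in $L^\infty(\mu_0)$ of non-optimal maps from $\mathcal F$.

(ii) If $\mu_1$ is such an image and $\rho_0$ is log-concave, then every map in $\mathcal F$ is optimal.

### 4.2 Gaussian Case

Although the gradient constraint does not enforce optimality, it gives a guarantee on the cost. Talagrand's inequality [20] holds for all of $\mathcal F$.

**Corollary 9.** Let $\mu_0=\mathcal N(0,\mathrm{Id})$, let $h=-\int\rho_1\log\rho_1$ be finite, and set $\delta_1=e^{h/d}/\sqrt{2\pi e}$. Then every coupling from $\mathcal F$ fulfills
$$\mathbb E[\|X_1-X_0\|^2]\le d+\mathbb E[\|X_1\|^2]-2d\,\delta_1\le2\,\mathrm{KL}(\mu_1|\mu_0).$$

For Gaussian targets, the first bound is sharp. For linear maps, we can also settle the borderline case of Theorem 3.

**Theorem 10 (Gaussian Case).** Let $\mu_i=\mathcal N(0,\Sigma_i)$ with positive definite $\Sigma_i$.

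(i) A coupling $X_1=AX_0$ of $\mu_0$ and $\mu_1$ is a weak limit of couplings from $\mathcal F$ if and only if $A\in\mathcal M$.

(ii) If $\Sigma_0=\mathrm{Id}$ and $\sigma_1,\dots,\sigma_d$ are the eigenvalues of $\Sigma_1^{1/2}$, then the optimality gaps of the maps in $\mathcal F$ form a dense subset of
$$\Big[\,0,\ 2d\Big(\frac{\sigma_1+\dots+\sigma_d}{d}-(\sigma_1\cdots\sigma_d)^{1/d}\Big)\Big].$$

For instance, let $\Sigma_1=\mathrm{diag}(1,\dots,1,\sigma^2)$ and $\sigma\to0$. Then the optimal cost tends to $1$, while the supremum of the cost over $\mathcal F$ tends to $2d-1$. The cost of the independent coupling has the same limit $2d-1$.

### 4.3 Piecewise Translations

The two-piece examples in [8] only translate their pieces. With countably many pieces, this is possible between arbitrary shapes.

**Corollary 11.** Let $\Omega_0,\Omega_1\subset\mathbb R^d$ be bounded open sets of the same positive volume, and let $\epsilon>0$. Then there are countably many open sets $S_j$ and vectors $b_j$ with the following properties.

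(i) For every $t\in[0,1]$, the sets $S_j+tb_j$ are pairwise disjoint.

(ii) Up to null sets, their union is $\Omega_0$ for $t=0$ and $\Omega_1$ for $t=1$.

(iii) For the uniform measures on $\Omega_0$ and $\Omega_1$, the map given by $x\mapsto x+b_j$ on $S_j$ belongs to $\mathcal F$ and is uniformly $\epsilon$-close to the optimal map.

## 5 Conclusions

Non-optimal fixed points of $\mathcal R_p$ do not require disconnected data, because the flow can break the mass into pieces by itself. Between smooth positive densities on $\mathbb R^d$, they accumulate at the optimal map unless it is a shift and a rescaling. Between Gaussians, they can be almost as expensive as the independent coupling. What the gradient constraint guarantees for piecewise smooth fixed points is the density bound (2).

**Limitations and Open Questions.** For nonlinear maps, Theorem 3 leaves open the case where $DT\in\mathcal M\setminus\mathcal M_+$ on a set of positive measure. For couplings with crossing paths, we only know that (2) is necessary. Our upper bounds concern $\mathcal F$, and we make no claim about rougher fixed points. Our examples use infinitely many pieces, and their potentials are smooth on each piece rather than globally. Finally, we do not claim that the iteration reaches them from the independent coupling.

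## A Proofs from Section 3

*Proof of Proposition 2.* For a straight map, the change of variables formula gives $\det DT=\rho_0/(\rho_1\circ T)$ on $U$. Hence
$$\mathbb E[f(X_t)m_t(X_0,X_1)]=\int_Uf(T_t)\big(1-t+t\delta(DT)\big)^d\,dx,\qquad\int_{T_t(U)}f\,dz=\int_Uf(T_t)\det DT_t\,dx .$$
Thus $DT\in\mathcal M$ implies (2). The converse follows by taking $f$ with compact support in $T_t(U)$.

Now let $T\in\mathcal F$ and pick $t\in(0,1)$ with $v_t\in\mathrm{Tan}_{\mu_t}$. On the open set $T_t(U)$, the density of $\mu_t$ is continuous and positive. So $v_t$ is an $L^2_{\rm loc}$-limit of gradients there, and $Dv_t$ is symmetric. For $A=DT(x)$, we have $Dv_t(T_t(x))=(\mathrm{Id}-A_t^{-1})/t$, so $A$ is symmetric. It is positive definite because $\det A_s>0$ for all $s\in[0,1]$. Hence $A\in\mathcal M$, and $T$ fulfills (2).

Finally, the function $(x,y)\mapsto f((1-t)x+ty)\,m_t(x,y)$ is non-negative and lower semicontinuous. Therefore (2) passes to weak limits. ∎

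*Proof of Lemma 6.* Let $K=\overline{T_t(S)}$, $L=\overline{T_t(U\setminus S)}$ and $Z=K\cap L$. For small $\tau>0$, the function
$$\min\Big\{1,\ \frac{\log_+(\tau/\operatorname{dist}(\cdot,Z))}{\log(1/\tau)}\Big\}$$
equals one near $Z$ and vanishes outside the $\tau$-neighborhood of $Z$. Since $Z$ is thin, each of the $O(\log\frac1\tau)$ dyadic shells between the distances $\tau^2$ and $\tau$ contributes $O(\log^{-2}\frac1\tau)$ to its Dirichlet energy. By mollification, we obtain $\zeta_k\in C_c^\infty(\mathbb R^d)$ with $\zeta_k=1$ on an open set $N_k\supseteq Z$ and $\zeta_k\to0$ in $H^1(\mathbb R^d)$.

The compact set $K\setminus N_k$ is disjoint from $L$. Choose a smooth function $\eta_k$ which is one near $K\setminus N_k$ and zero near $L$. Then $\psi_k=\eta_k(1-\zeta_k)\psi$ equals $(1-\zeta_k)\psi$ near $K$ and zero near $L$. As the density is bounded on $T_t(S)$, we get
$$\|\nabla\psi_k-1_{T_t(S)}\nabla\psi\|_{L^2(\mu_t)}^2=\int_{T_t(S)}\|\nabla(\zeta_k\psi)\|^2\,d\mu_t\to0.\qquad∎$$

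*Proof of Theorem 3.* Part (i) is contained in Proposition 2. For (ii) and (iii), restrict $T$ to the open set $V=\{DT\in\mathcal M_+\}$, which has full measure, and apply Proposition 7 with $W=\emptyset$. ∎

## B Proof of Proposition 7

Balls are open, and $\theta>0$ is a sufficiently small constant depending only on $d$. A diffeomorphism is *supported in* an open set if it is the identity outside a compact subset of it. The divergence of a matrix field is taken row-wise, so that $\operatorname{div}\Psi$ is divergence-free for antisymmetric $\Psi$.

Let $T$ be a straight map on $U$ and let $B$ be a ball with $\overline B\subset U$. A *modification of $T$ in $B$* is a straight map $\tilde T$ on a set $\tilde U$ with $\tilde U\setminus B=U\setminus B$, such that $\tilde T=T$ outside $B$ and
$$\tilde T_t(\tilde U\cap B)\subseteq T_t(B)\qquad\text{for all }t\in[0,1].$$
It satisfies $\|\tilde T-T\|\le\operatorname{diam}T(B)$, and shards of $T$ disjoint from $B$ remain shards.

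### B.1 Making the Jacobian Symmetric

The first lemma is the classical degree argument for global invertibility, cf. [4].

**Lemma 12.** Let $g$ be a $\mu_0$-preserving diffeomorphism supported in $B$. Assume that $R=T\circ g$ fulfills $DR\in\mathcal M_+$ on $B$. Then $R_t$ maps $B$ diffeomorphically onto $T_t(B)$ for all $t\in[0,1]$. In particular, $R$ is a modification of $T$ in $B$.

*Proof.* The maps $R_t$ and $T_t$ agree on $\partial B$, so they have the same Brouwer degree at every $z\notin T_t(\partial B)$. Both have positive Jacobian determinants, so the degree counts preimages in $B$. Hence points of $T_t(B)$ have exactly one preimage under $R_t$, and points outside $T_t(\overline B)$ have none. Each point of $T_t(\partial B)$ is a limit of points outside $T_t(\overline B)$, so it does not lie in the open set $R_t(B)$ either. ∎

We call $A\to A'$ a *step* if $\operatorname{rank}(A'-A)\le1$, $\det A'=\det A$, and $A+s(A'-A)\in\mathcal M_+$ for all $s\in[-1,1]$.

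**Lemma 13.** There is $m=m(d)$ such that $m$ steps lead from any $A\in\mathcal M_+$ to a symmetric matrix $P$ with distinct eigenvalues in $(\delta(A)/2,\,2\delta(A))$.

*Proof.* Trivial steps are allowed, so it suffices to bound the number of steps. We proceed in three stages.

First, we make the complex eigenvalues distinct. By Gaussian elimination, there is a fixed list $E_1,\dots,E_l$ of off-diagonal matrix units such that $\Pi(a)=\prod_i(\mathrm{Id}+a_iE_i)$ maps $\mathbb R^l$ onto $\mathrm{SL}_d(\mathbb R)$. The discriminant of the characteristic polynomial of $A\Pi(a)$ is therefore a non-zero polynomial in $a$. Choose a small $a$ where it does not vanish. As $\mathcal M_+$ is open, the partial products define $l$ steps.

Second, let $A$ have distinct eigenvalues. Then it has a cyclic vector $b\in\mathbb R^d$. By the pole placement theorem [21], every monic real polynomial of degree $d$ is the characteristic polynomial of $A'=A+bn^\top$ for some $n\in\mathbb R^d$. We prescribe distinct eigenvalues in $(\delta(A)/2,2\delta(A))$ with product $\det A$. We take them so close to $\delta(A)$ that $0<q_{A'}<q_A$ on $[0,1]$. Determinants are affine along rank-one lines. Hence $\delta$ is constant on the line through $A$ and $A'$, and
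$$q_{A+s(A'-A)}=(1-s)q_A+sq_{A'}>0\qquad\text{for }s\in[-1,1].$$
So $A\to A'$ is a step.

Third, $A'$ is triangular in some orthonormal basis. We delete its off-diagonal entries one row at a time. The eigenvalues are constant along the corresponding rank-one lines, so these are $d-1$ steps. ∎

**Lemma 14.** Let $A$ and $P$ be as in Lemma 13 and let $B$ be the unit ball. There is a volume-preserving diffeomorphism $G$ supported in $B$ such that $A\,DG\in\mathcal M_+$ everywhere and $A\,DG=P$ on an open subset of $B$ of volume at least $4^{-m}|B|$.

*Proof.* Consider one step $A\to A'$ and a bounded open set $O$. The matrix $A^{-1}A'-\mathrm{Id}$ has rank at most one and trace zero. In suitable orthonormal coordinates, it equals $\alpha E$, where $\alpha\in\mathbb R$ and $E$ is the matrix unit at position $(1,2)$.

Choose an open set $O'\Subset O$ with $|O'|\ge\frac9{10}|O|$ and a function $\eta\in C_c^\infty(O;[0,1])$ which is one near $\overline{O'}$. Let $H$ be smooth and $1$-periodic with $|H''|\le1$ and $H''=1$ on $(0,\frac13)$. Let $G$ be the time-one flow of the divergence-free field
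$$w=(\partial_2\psi,-\partial_1\psi,0,\dots,0),\qquad\psi(x)=\alpha N^{-2}\eta(x)H(Nx_2).$$
We have $w=O(1/N)$ and $Dw=\alpha\eta H''(Nx_2)E+O(1/N)$. Since $E^2=0$, Gronwall's lemma gives $DG=\mathrm{Id}+s(x)\alpha E+O(1/N)$ with $|s(x)|\le1$. So $A\,DG$ is $O(1/N)$-close to a compact segment in $\mathcal M_+$, and it lies in $\mathcal M_+$ for large $N$.

On $O'$, we have $G(x)=x+\alpha N^{-1}H'(Nx_2)(1,0,\dots,0)$ for large $N$. Thus $A\,DG=A'$ on $\{x\in O':Nx_2\in(0,\frac13)+\mathbb Z\}$. The volume of this set tends to $|O'|/3>|O|/4$.

We start with $O=B$ and perform each further step inside the open set produced by the previous one. By the chain rule, the composition $G^1\circ\dots\circ G^m$ of the resulting maps has the stated properties. ∎

Next, we need a pasting lemma of a well-known type, cf. [3]. For a ball $B$, we denote by $kB$ the concentric ball with $k$ times the radius.

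**Lemma 15.** Let $h_r$ be smooth maps with $\det Dh_r=1$ and $h_r\to\mathrm{Id}$ in $C^4(\overline{3B})$ as $r\to0$. For small $r$, there are volume-preserving diffeomorphisms $H_r$ supported in $3B$ with $H_r=h_r$ on $B$ and $H_r\to\mathrm{Id}$ in $C^1$.

*Proof.* We center $B$ at zero and omit the index $r$. The maps
$$h^\tau(z)=\tau h(0)+e^{(\tau-1)\log Dh(0)}\,\frac{h(\tau z)-h(0)}{\tau},\qquad\tau\in[0,1],$$
form a smooth path from $\mathrm{Id}$ to $h$ with $\det Dh^\tau=1$. The fields $w=\partial_\tau h^\tau\circ(h^\tau)^{-1}$ are divergence-free and tend to zero in $C^2(2B)$, uniformly in $\tau$. Differentiation shows that $w=\operatorname{div}\Psi$ for
$$\Psi(z)=\int_0^1s^{d-2}\big(w(sz)z^\top-z\,w(sz)^\top\big)\,ds.$$
Fix $\eta\in C_c^\infty(2B)$ with $\eta=1$ on $\frac32B$. The time-one flow of $\operatorname{div}(\eta\Psi)$ is the required map. ∎

**Lemma 16.** Let $T$ be a straight map with $DT(x_0)\in\mathcal M_+$. For every sufficiently small ball $B$ centered at $x_0$, there is a modification $\tilde T$ in $B$ with the same domain such that:

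- $D\tilde T\in\mathcal M_+$ on $B$;
- $D\tilde T$ is symmetric with distinct positive eigenvalues on an open set $O\subseteq B$ with $\mu_0(O)\ge\theta\mu_0(B)$.

In the uniform case, $D\tilde T$ is moreover constant on $O$ with eigenvalues in $(\frac12,2)$.

*Proof.* Let $r$ be the radius of $B$ and $A=DT(x_0)$. We rescale by
$$T^r(z)=\frac{T(x_0+rz)-T(x_0)}r,\qquad\rho^r_0(z)=\rho_0(x_0+rz),\qquad\rho_1^r(y)=\rho_1(T(x_0)+ry).$$
The map
$$\chi_r(z)=\Big(\frac1{\rho_0(x_0)}\int_0^{z_1}\rho_0^r(s,z_2,\dots,z_d)\,ds,\ z_2,\dots,z_d\Big)$$
transforms the density $\rho_0^r$ into the constant $\rho_0(x_0)$. Take $G$ and $P$ from Lemma 14. As $r\to0$, we have $\chi_r\to\mathrm{Id}$ and $F_r:=T^r\circ\chi_r^{-1}\circ G\to AG$ in $C^\infty_{\rm loc}$.

Choose finitely many balls $4B_j$ with disjoint closures in the open set from Lemma 14, covering at least half of its volume. On $4B_j$, we have $AG=\nabla u^0$ for a quadratic function $u^0$ with Hessian $P$. Consider the Monge–Ampère problem
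$$\rho_1^r(\nabla u)\det D^2u=\rho_0^r\ \text{ in }4B_j,\qquad u=u^0\ \text{ on }\partial(4B_j).$$
For $r=0$, it is solved by $u^0$, because $\det P=\det A=\rho_0(x_0)/\rho_1(T(x_0))$. The linearization there is a positive multiple of $\operatorname{tr}(P^{-1}D^2\cdot)$. With zero boundary values, this is an isomorphism from $C^{5,\alpha}$ to $C^{3,\alpha}$. The implicit function theorem yields solutions $u^r\to u^0$ in $C^{5,\alpha}$, which are smooth by elliptic regularity.

Both $F_r$ and $\nabla u^r\circ\chi_r^{-1}$ transform the constant density $\rho_0(x_0)$ into $\rho_1^r$. Hence $h_r=F_r^{-1}\circ\nabla u^r\circ\chi_r^{-1}$ has Jacobian determinant one, and it tends to $\mathrm{Id}$ in $C^4(\overline{3B_j})$. We apply Lemma 15 for each $j$ and denote the composition of the resulting maps by $H_r$.

For small $r$, the diffeomorphism $g=\chi_r^{-1}\circ G\circ H_r\circ\chi_r$ is supported in the unit ball and preserves $\rho_0^r$. The map $T^r\circ g=F_r\circ H_r\circ\chi_r$ tends to $AG$ in $C^1$, so its Jacobian lies in $\mathcal M_+$ on the unit ball. On $\chi_r^{-1}(B_j)$ it equals $\nabla u^r$, whose Jacobian is symmetric and close to $P$. For small $r$, these sets carry at least the fraction $4^{-m-d-1}$ of the mass. We scale back and apply Lemma 12. In the uniform case, we have $\delta(A)=1$ and $u^r=u^0$. ∎

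### B.2 Detaching a Shard

**Lemma 17.** Let $T$ be a straight map whose Jacobian is symmetric with distinct positive eigenvalues near $x_0$. For every sufficiently small ball $S$ centered at $x_0$, there is a modification $\tilde T$ in $B=2S$ such that $S$ is a shard and $D\tilde T\in\mathcal M_+$ on $B\setminus\overline S$. Moreover, $\mu_0(S)\ge\theta\mu_0(B)$.

*Proof.* The last claim follows from the continuity of $\rho_0$. Let $r$ be the radius of $S$ and define on $B$
$$\beta(x)=\frac{\|x-x_0\|^2-r^2}{2r},\qquad n=\nabla\beta,\qquad A=DT,\qquad e=An-\langle n,An\rangle n .$$
On $\partial S$, the vector $n$ is the outer unit normal and $e$ is tangential. Regard $e$ as a field on the unit sphere. As $r\to0$, it converges in $C^1$ to the gradient of $n\mapsto\frac12\langle n,DT(x_0)n\rangle$. This function has only non-degenerate critical points, since the eigenvalues are distinct. So for small $r$, which we now fix, $e$ has finitely many zeros on $\partial S$.

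*Sliding along the sphere.* Take $\eta\in C_c^\infty(B)$ with $\eta=1$ near $\partial S$ and set
$$w=\rho_0^{-1}\operatorname{div}\big(\eta\beta\rho_0\,(en^\top-ne^\top)\big).$$
Then $\operatorname{div}(\rho_0w)=0$, and $w=e$ on $\partial S$. Hence the flow $g^s$ of $w$ preserves $\mu_0$, $S$ and $\partial S$. For small $s>0$, Lemma 12 applies to $R=T\circ g^s$. So $\Phi_t=T_t^{-1}\circ R_t$ is a diffeomorphism of $B$, and it is close to the identity uniformly in $t$. We claim that for some $c>0$ and all small $s>0$,
$$\beta(\Phi_t(x))\ge c\,s\,t(1-t)\|e(x)\|^2\qquad\text{for all }x\in\partial S,\ t\in[0,1].\tag{3}$$

For nearby points $x,x'\in\partial S$, let
$$\Gamma(t,x,x')=\beta\big(T_t^{-1}((1-t)x+tT(x'))\big).$$
This smooth function vanishes for $t=0$, for $t=1$ and for $x'=x$. Thus $\Gamma=t(1-t)\gamma$ with a smooth function $\gamma$ which vanishes for $x'=x$.

With $\kappa=\langle n,A_tn\rangle>0$, we have $A_tn=\kappa n+te$, and therefore $A_t^{-1}n=(n-tA_t^{-1}e)/\kappa$. Let $\xi$ be a tangent vector at $x$. Using $tA=A_t-(1-t)\mathrm{Id}$ and the symmetry of $A$, we obtain
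$$\partial_{x'}\Gamma(t,x,x)\,\xi=t\langle n,A_t^{-1}A\xi\rangle=-(1-t)\langle A_t^{-1}n,\xi\rangle=\frac{t(1-t)}{\kappa}\langle A_t^{-1}e,\xi\rangle .$$
The normal component of $x'-x$ is $O(\|x'-x\|^2)$. Consequently, uniformly in $t$ and $x$,
$$\gamma(t,x,x')=\kappa^{-1}\langle A_t^{-1}e,x'-x\rangle+O(\|x'-x\|^2).$$
By Gronwall's lemma, $g^s(x)-x=se(x)+O(s^2\|e(x)\|)$. As $\kappa^{-1}A_t^{-1}$ is uniformly positive definite, we get $\gamma(t,x,g^s(x))\ge(2cs-Cs^2)\|e(x)\|^2$ with constants $c,C>0$. This proves (3).

*Cutting along the sphere.* By (3), the connected set $S$ does not meet $\Phi_t(\partial S)$. Since it contains $\Phi_t(x_0)$, it is contained in $\Phi_t(S)$. In other words, $T_t(S)\subseteq R_t(S)$. Define
$$\tilde T=T\ \text{ on }S,\qquad\tilde T=R\ \text{ on }U\setminus\overline S .$$
Then $\tilde T_t$ is injective, because $R_t$ is injective and $T_t(S)\subseteq R_t(S)$. Also $\tilde T_\#\mu_0=\mu_1$, because $g^s$ preserves $\mu_0$ and $S$. So $\tilde T$ is a modification in $B$.

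The contact set of $S$ lies in $T_t(\overline S)\cap R_t(\partial S)$, which is finite for $0<t<1$ by (3). Finally, the velocity of $T$ has a symmetric Jacobian on the simply connected set $T_t(B)$, so it is the gradient of a smooth function there. This set contains the compact set $T_t(\overline S)$, which gives property (a). ∎

For translations, the field $e$ vanishes and this argument opens no crack. We use a shard with concave faces instead.

**Lemma 18.** In the uniform case, let $T$ be a straight map whose Jacobian near $x_0$ is a constant symmetric matrix $P$ with distinct eigenvalues in $(\frac12,2)$. For every sufficiently small ball $B$ centered at $x_0$, there is a modification $\tilde T$ in $B$ with a shard $S\Subset B$ such that $|S|\ge\theta|B|$, $\tilde T$ is a translation on $S$, and $D\tilde T\in\mathcal M_+$ on the rest of its domain in $B$.

*Proof.* We translate source and target and apply the same rotation and dilation to both. So we may assume that $B$ is the ball of radius $2\sqrt d$ around zero and that $T=P=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ on $B$, where $\prod_i\lambda_i=1$ and $\lambda_1<1$. Put
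$$\omega(x)=\sum_{i=1}^d\sqrt{|x_i|},\qquad S=\{\omega<\tfrac12\},\qquad K_0=(0,1)^d\setminus\overline S,\qquad K_1=\big(P(0,1)^d\big)\setminus\overline S .$$
Since $\overline S\subseteq[-\frac14,\frac14]^d$, the sets $K_0$ and $K_1$ have equal volume. The function $\omega$ is strictly concave on $[0,\infty)^d$.

*The map around $S$.* Let $F\colon K_0\to K_1$ be the Knothe–Rosenblatt map [10]. That is, $F=C_1^{-1}\circ C_0$, where the $k$-th component of $C_i\colon K_i\to(0,1)^d$ is the conditional distribution function of $x_k$ given $x_1,\dots,x_{k-1}$ under the uniform measure on $K_i$.

If we fix the first $k<d$ coordinates, the section of $K_0$ has the positive volume
$$1-c_k\Big(\tfrac12-\sum_{i\le k}\sqrt{x_i}\Big)_+^{2(d-k)}$$
with a constant $c_k>0$. For $K_1$, the leading $1$ is replaced by $\prod_{i>k}\lambda_i$. Hence the $C_i$ are homeomorphisms, and they are smooth local diffeomorphisms away from the hypersurfaces $\sum_{i\le k}\sqrt{x_i}=\frac12$. So $F$ preserves volume and is smooth on an open set $K'\subseteq K_0$ of full measure, where $DF$ is triangular with positive diagonal. Each $F_t$ is injective, since $F$ is strictly increasing in the lexicographic order.

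The first component of $F$ is $b(x_1)$, where $b\in C([0,1])\cap C^1((0,1))$ is determined by
$$a-\int_0^a\sigma=\frac{b(a)}{\lambda_1}-\int_0^{b(a)}\sigma,\qquad\sigma(a)=c_1\big(\tfrac12-\sqrt a\big)_+^{2d-2}.$$
The right-hand side is increasing in $b(a)$ and $\lambda_1<1$, so $b(a)<a$ for $a>0$. Further, $b'(a)=1$ is equivalent to
$$\sigma(b(a))-\sigma(a)=1/\lambda_1-1 .$$
At a solution, we have $b(a)<\frac14$, and the left-hand side has the derivative $\sigma'(b(a))-\sigma'(a)$. This is negative, because $\sigma$ is convex and $C^1$ on $(0,\infty)$ and strictly convex on $(0,\frac14)$. So the solutions form a closed discrete subset of $(0,1)$, and we remove the corresponding hyperplanes from $K'$. Now the eigenvalues of $DF$ are positive with product one, and the first one differs from one. Thus $DF\in\mathcal M_+$ on $K'$.

*The modification.* Let $\tilde T$ be the identity on $S$, the map $F$ on $K'$, the reflected copy of $F$ in each other orthant, and $T$ outside $[-1,1]^d$. By concavity of $\omega$,
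$$F_t(K_0)\subseteq(1-t)K_0+tK_1\subseteq\big(P_t(0,1)^d\big)\setminus\overline S .$$
Hence $S$ and the $2^d$ reflected copies of $F_t(K_0)$ are disjoint subsets of the open box $T_t((-1,1)^d)$. So $\tilde T$ is a modification in $B$, and property (a) is clear.

It remains to check (b). The set $\overline S$ lies in the open box, so by symmetry it suffices to consider $z\in\overline S\cap\overline{F_t(K_0)}$ with $0<t<1$. Then $z=(1-t)x+ty$ for some $x,y\in[0,\infty)^d$ with $\omega(x),\omega(y)\ge\frac12\ge\omega(z)$ and $y_1=b(x_1)$. Strict concavity forces $x=y=z$. Hence $b(z_1)=z_1$, that is, $z_1=0$.

The contact set is therefore contained in $\{z_1=0,\ \omega=\frac12\}$. This set lies in the relative boundaries of finitely many $(d-1)$-dimensional convex bodies, so it is thin. ∎

### B.3 Exhaustion

*Proof of Proposition 7.* We construct straight maps $T^k$ whose domain is the disjoint union of $W$, finitely many shards, and an open set $V_k$ on which $DT^k\in\mathcal M_+$. We start with $T^0=T$ and $V_0=V$.

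By Vitali's covering theorem, there are finitely many balls with disjoint closures in $V_k$ which carry at least half of its mass and to which Lemma 16 applies. After these modifications, the Jacobian has the form stated in that lemma on an open set of mass at least $\frac\theta2\mu_0(V_k)$. We cover half of the mass of this set in the same way and apply Lemma 17, or Lemma 18 if we want translations. This defines $T^{k+1}$. Let $V_{k+1}$ be the part of its domain in $V_k$ outside the new shards. If all balls are small enough, then
$$\mu_0(V_{k+1})\le\big(1-\tfrac{\theta^2}4\big)\mu_0(V_k),\qquad\|T^{k+1}-T^k\|\le2^{-k-1}\epsilon .$$

Let $U^*$ be the union of $W$ and all shards $S_j$ created in this process. It is open and has full measure. On $W$ and on each $S_j$, the sequence $T^k$ is eventually constant, and we call its limit $T^*$. Any two points of $U^*$ are settled at a finite stage, so $T^*_t$ is injective with positive Jacobian determinant. The identity $\rho_1(T^*)\det DT^*=\rho_0$ shows that $T^*_\#\mu_0$ is a restriction of $\mu_1$. It has mass one, so it equals $\mu_1$. Thus $T^*$ is a straight map with $\|T^*-T\|\le\epsilon$. Later modifications never enlarge the image of the complement of $S_j$, so each $S_j$ is a shard of $T^*$.

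Denote by $\mu_t^*$ and $v_t^*$ the interpolation and the velocity of $T^*$, and let $0<t<1$. In $L^2(\mu_t^*)$, we have the orthogonal decomposition
$$v_t^*=1_{T_t(W)}v_t+\sum_j1_{T_t^*(S_j)}\nabla\varphi_j,\qquad\varphi_j\in C_c^\infty(\mathbb R^d).$$
By Lemma 6, the sum lies in $\mathrm{Tan}_{\mu_t^*}$. This proves $T^*\in\mathcal F$ if $W=\emptyset$. The same lemma shows for every $\psi\in C_c^\infty(\mathbb R^d)$ that
$$1_{T_t(W)}\nabla\psi=\nabla\psi-\sum_j1_{T^*_t(S_j)}\nabla\psi\in\mathrm{Tan}_{\mu_t^*}.$$
If $T\in\mathcal F$, then for almost every $t$ we can let $\nabla\psi$ tend to $v_t$ in $L^2(\mu_t)$. Since $\mu_t=\mu_t^*$ on $T_t(W)$, we obtain $1_{T_t(W)}v_t\in\mathrm{Tan}_{\mu_t^*}$, and again $T^*\in\mathcal F$. ∎

## C Proofs from Section 4

*Proof of Theorem 8.* For part (i), we use [6, Thm 1]. Under either assumption, it states that the optimal map $T$ is a smooth diffeomorphism from $\Omega_0$ onto an open subset of $\Omega_1$ of full measure. So $T\in\mathcal F$, and $DT$ is symmetric positive definite.

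Suppose that $DT$ is everywhere a multiple of the identity. Then the $i$-th component of $T$ depends only on $x_i$, and the derivatives of all components agree. Since $d\ge2$, this gives $T(x)=cx+b$, which is excluded. Hence $DT\in\mathcal M_+$ on some ball $V\Subset\Omega_0$.

Proposition 7 with $W=\Omega_0\setminus\overline V$ yields $T^*\in\mathcal F$ arbitrarily close to $T$, with a ball $S$ among its shards. If $T^*=T$ almost everywhere, then the contact set of $S$ would contain the hypersurface $T_t(\partial S)$, which is not thin. By uniqueness of the optimal map, $T^*$ is not optimal.

For part (ii), let $T\in\mathcal F$ and $\hat T=(T-b)/c$. We have $T_t=(1-t+tc)\hat T_s+tb$ with $s=tc/(1-t+tc)$. So $\hat T$ is a straight map from $\mu_0$ to itself with symmetric positive definite Jacobian. By Proposition 2, its coupling $(X_0,X_1)$ fulfills (2). The AM–GM inequality and log-concavity give
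$$m_t(X_0,X_1)\ge\rho_0(X_0)^{t-1}\rho_0(X_1)^{-t}\ge\rho_0(X_t)^{-1}.$$
Thus (2) implies $\mu_t\le\mu_0$, and hence $\mu_t=\mu_0$. Now the identity
$$\mathbb E[\|X_{1/2}\|^2]=\mathbb E[\|X_0\|^2]-\tfrac14\mathbb E[\|X_1-X_0\|^2]$$
shows that $\hat T=\mathrm{Id}$. So $T(x)=cx+b$, which is optimal. ∎

*Proof of Corollary 9.* Let $\tau_t^2=\mathbb E[\|X_t\|^2]/d$ and let $f$ be the density of $\mathcal N(0,\tau_t^2\mathrm{Id})$. We use (2), Jensen's inequality and the convexity of $(a,b)\mapsto\log((1-t)e^a+te^b)$. This gives
$$0\ge\mathbb E[\log f(X_t)]+\mathbb E[\log m_t(X_0,X_1)]\ge-d\log\big(\sqrt{2\pi e}\,\tau_t\big)+d\log\big(\sqrt{2\pi e}\,(1-t+t\delta_1)\big).$$
Hence $\mathbb E[\|X_t\|^2]\ge d(1-t+t\delta_1)^2$, with equality at $t=0$. Comparing derivatives at $t=0$ yields $\mathbb E[\langle X_0,X_1\rangle]\ge d\delta_1$, which is the first bound. The second follows from $\delta_1\ge1+\log\delta_1$ and
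$$2\,\mathrm{KL}(\mu_1|\mu_0)=\mathbb E[\|X_1\|^2]-d-2d\log\delta_1.\qquad∎$$

*Proof of Theorem 10 (i).* If the coupling is a limit, then (2) shows that every $\mu_t$ is absolutely continuous. So $\det A_t$ never vanishes, $A$ is a straight map, and $A\in\mathcal M$ by Theorem 3 (i).

Conversely, let $A\in\mathcal M$. Then $B=\Sigma_0^{-1/2}A\Sigma_0^{1/2}$ lies in $\mathcal M$ and has no eigenvalue in $(-\infty,0]$. If $B$ is symmetric, then either $A$ is a positive multiple of the identity and belongs to $\mathcal F$, or $A\in\mathcal M_+$ and Theorem 3 (ii) applies.

Assume that $B$ is not symmetric, and set $M(t)=B_t^{-1}(B-\mathrm{Id})$ for $t\in[0,1]$. We claim that no convex combination of these matrices is symmetric. Such a combination equals $f(B)$, where, for a probability measure $\nu$ on $[0,1]$,
$$f(z)=\int\frac{z-1}{1-t+tz}\,d\nu(t),\qquad f(z)-f(z')=(z-z')\int\frac{d\nu(t)}{(1-t+tz)(1-t+tz')}.$$
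Taking $z'=\bar z$ shows that $f$ maps non-real numbers to non-real numbers. Moreover, $f'>0$ on $(0,\infty)$. If $f(B)$ were symmetric, the spectrum of $B$ would therefore be positive, and $f$ would be biholomorphic near it. Then $B=f^{-1}(f(B))$ would be a polynomial in $f(B)$ and hence symmetric. This proves the claim.

By separating the convex hull of the $M(t)$ from the symmetric matrices, we find an antisymmetric $K$ with $\operatorname{tr}(M(t)K)>0$ for all $t\in[0,1]$. Since $B_t^{-1}B=\mathrm{Id}+(1-t)M(t)$ and $\det e^{\tau K}=1$, Jacobi's formula gives
$$\partial_\tau\,q_{Be^{\tau K}}(t)\big|_{\tau=0}=\det(B_t)\operatorname{tr}(M(t)K)>0\qquad\text{for all }t\in[0,1].$$
So $Be^{\tau K}\in\mathcal M_+$ for small $\tau>0$. The matrices $\Sigma_0^{1/2}Be^{\tau K}\Sigma_0^{-1/2}$ lie in $\mathcal M_+$, transport $\mu_0$ to $\mu_1$ and converge to $A$. We conclude by Theorem 3 (ii). ∎

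*Proof of Theorem 10 (ii).* The optimality gap equals $2\big(\sum_i\sigma_i-\mathbb E[\langle X_0,X_1\rangle]\big)$, and $\delta_1=(\sigma_1\cdots\sigma_d)^{1/d}$. By Corollary 9, all gaps lie in the stated interval. If the interval is a point, it is attained by the optimal map.

Otherwise, for $Q\in\mathrm{SO}(d)$, let $L_Q$ be the Cholesky factor of $Q^\top\Sigma_1Q$. The matrix $A_Q=QL_QQ^\top$ transports $\mu_0$ to $\mu_1$, has positive eigenvalues, and fulfills $\mathbb E[\langle X_0,A_QX_0\rangle]=\operatorname{tr}L_Q$. For an eigenbasis of $\Sigma_1$, this trace is $\sum_i\sigma_i$.

There is also a basis for which all diagonal entries of $L_Q$ equal $\delta_1$, as in the geometric mean decomposition [9]. Indeed, $\delta_1^2$ lies between the extreme eigenvalues of $\Sigma_1$, so we can choose a first column $u$ with $\langle u,\Sigma_1u\rangle=\delta_1^2$. The Schur complement then has determinant $\delta_1^{2(d-1)}$, and we proceed by induction.

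As $\mathrm{SO}(d)$ is connected, $\operatorname{tr}L_Q$ takes every value in $(d\delta_1,\sum_i\sigma_i]$. For these values, the eigenvalues of $A_Q$ are not all equal, so $A_Q\in\mathcal M_+$. By Theorem 3 (ii), the optimality gap of $A_Q$ is a limit of gaps of maps in $\mathcal F$. ∎

*Proof of Corollary 11.* Let $T=\nabla u$ be the optimal map between the uniform measures. By the partial regularity theorem [7, Thm 1.3], it is a smooth diffeomorphism between open subsets of full measure, which we denote by $U\subseteq\Omega_0$ and $T(U)\subseteq\Omega_1$. Hence $T\in\mathcal F$. As a smooth convex solution of $\det D^2u=1$, the function $u$ is real analytic on $U$, see [17].

Let $W$ be the union of those components of $U$ on which $T$ is a translation, and let $V=\{x\in U:DT(x)\ne\mathrm{Id}\}$. By analyticity, $V\cup W$ has full measure. On $V$, the Jacobian is symmetric positive definite with determinant one and differs from the identity, so it lies in $\mathcal M_+$. Proposition 7 in the uniform case yields $T^*\in\mathcal F$ which is $\epsilon$-close to $T$ and a translation on every component of its domain. These components are the sets $S_j$. ∎
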